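# A Smoothing-Free Convergence Proof for Accelerated Least Square Regression with $L_1$-regularization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhang and Sun bounded the expected error of an accelerated stochastic gradient algorithm for $L_1$-regularized least square regression by analysing a smoothed objective. We prove their bound, with the same constants and step-size conditions, without that objective. A scalar inequality replaces the smoothing analysis, and two completed squares finish the argument. The proof also removes the requirement that the residuals have mean zero, which forces the minimizer to be zero. Their proof uses the current residual, whereas their algorithm is printed with the averaged residual. For the latter we show that the stated bound can fail, and we prove a replacement. The rate $O(\ln n/\sqrt n)$ is obtained for both versions.**

## I. Introduction

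The $L_1$ penalty is a standard way to obtain sparse regression models. It is not differentiable, so accelerated gradient methods do not apply to it directly.

Two remedies are relevant here. The first replaces the objective by a smooth one, runs the accelerated analysis on the replacement, and transfers the result back (Nesterov [2]; Duchi, Bartlett and Wainwright [3]). The second keeps the objective and charges its lack of smoothness as an error at each step (Lan [4]; Devolder, Glineur and Nesterov [5]). Zhang and Sun [1] took the first route. They averaged the $L_1$ norm over a small cube and adapted the analysis of Ghadimi and Lan [6].

In this paper we show that their main result, [1, Theorem 2.3], has a shorter proof along the second route. The algorithm uses the gradient of a smoothed penalty, but the proof needs no convexity, smoothness or approximation property of that penalty. The complete proof consists of Appendices A and B.

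Section II gives the algorithm and the results, and Section III compares the proof with earlier ones. Appendix C derives explicit rates, and Appendix D gives the counterexample for the averaged residual.

## II. The Algorithm

The function to be minimized is

$$f(\theta)=g(\theta)+\|\theta\|_1,\qquad g(\theta)=\tfrac12\mathbb E\big[(y-\langle\theta,x\rangle)^2\big].$$

We write $\|\cdot\|$ for the Euclidean norm. The assumptions are those of [1]:

(a) $\theta,x\in\mathbb R^d$, $y\in\mathbb R$, and $f$ is finite.

(b) The samples $(x_k,y_k)$ are independent copies of $(x,y)$.

(c) $\mathbb E\|x\|^2\le M$, where $M>0$.

(d) $f$ has a minimizer $\theta^*$, and the residuals $\xi_k=(y_k-\langle\theta^*,x_k\rangle)x_k$ satisfy $\mathbb E\|\xi_k\|^2\le\sigma^2$.

Put $m=\mathbb E\xi_k=-\nabla g(\theta^*)$. By optimality, $m$ is a subgradient of $\|\cdot\|_1$ at $\theta^*$. Hence

$$m\in[-1,1]^d,\qquad \|m\|^2\le d. \tag{1}$$

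The analysis in [1] takes $m=0$. This is possible only when $\theta^*=0$, and our main theorem does not assume it.

### A. The accelerated gradient algorithm for regression learning

The smoothed penalty of [1] is $h(\theta,\delta)=\mathbb E\|\theta+\delta U\|_1$, with $U$ uniform on $[-1,1]^d$. It enters the algorithm only through the vector

$$p(\theta,\delta)_i=\frac{|\theta_i+\delta|-|\theta_i-\delta|}{2\delta},$$

which is its gradient. Thus $p(\theta,\delta)_i$ is $\theta_i/\delta$ clipped to $[-1,1]$.

Fix $\theta_0\in\mathbb R^d$, positive numbers $\beta_k,\lambda_k,\delta_k$, and weights $\alpha_1\in(0,1]$ and $\alpha_k\in(0,1)$ for $k\ge2$. Define

$$L_k=M+1/\delta_k,\qquad \Gamma_1=1,\qquad \Gamma_k=(1-\alpha_k)\Gamma_{k-1}\quad(k\ge2).$$

**Algorithm 1.** Start from $\theta_0^{ag}=\theta_0$. For $k=1,2,\dots$, compute

$$\begin{aligned}
\theta_k^{md}&=(1-\alpha_k)\theta_{k-1}^{ag}+\alpha_k\theta_{k-1},\\
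G_k&=\nabla g(\theta_k^{md})+p(\theta_k^{md},\delta_k),\\
\theta_k&=\theta_{k-1}-\lambda_kG_k,\\
\theta_k^{ag}&=\theta_k^{md}-\beta_k(G_k+\zeta_k).
\end{aligned}$$

Two choices of $\zeta_k$ occur in [1]. The proof there uses the *current residual* $\zeta_k=\xi_k$, while the printed algorithm has the *averaged residual* $\zeta_k=\bar\xi_k=\frac1k\sum_{i\le k}\xi_i$. We treat both.

The following inequality, proved in Appendix A, takes the place of the smoothing analysis.

**Lemma 2.1.** Let $u,v,w\in\mathbb R^d$, $\delta>0$, $L=M+1/\delta$ and $G=\nabla g(v)+p(v,\delta)$. Then

$$f(u)\le f(w)+\langle G,u-w\rangle+\frac L2\|u-v\|^2+3d\delta. \tag{2}$$

### B. The Convergence Rate

Write

$$\Delta_k=\mathbb E\big[f(\theta_k^{ag})-f(\theta^*)\big],\qquad D_k=\mathbb E\|\theta_k-\theta^*\|^2,\qquad B=(1-\alpha_1)\Delta_0+\frac{\alpha_1D_0}{2\lambda_1}.$$

The main theorem is proved in Appendix B.

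**Theorem 2.2.** Assume (a)–(d), and suppose that

$$\alpha_k\lambda_k\le\beta_k\le\frac1{L_k},\qquad \frac{\alpha_1}{\lambda_1\Gamma_1}\ge\frac{\alpha_2}{\lambda_2\Gamma_2}\ge\cdots. \tag{3}$$

Let $\nu_k=L_k\beta_k^2$ for the current residual and $\nu_k=\beta_k/k$ for the averaged residual. Then for every $n\ge1$,

$$\Delta_n\le\Gamma_nB+\Gamma_n\sum_{k=1}^n\frac{\nu_k\sigma^2/2+4d\delta_k}{\Gamma_k}. \tag{4}$$

Take $\alpha_1=1$ and $\delta_k=\delta$, as in [1]. For the current residual, (4) becomes exactly the bound of [1, Theorem 2.3]:

$$\Delta_n\le\frac{\Gamma_n}{2\lambda_1}\|\theta_0-\theta^*\|^2+\Gamma_n\sigma^2\sum_{k=1}^n\frac{M\delta+1}{2\delta\Gamma_k}\beta_k^2+4d\Gamma_n\sum_{k=1}^n\frac{\delta}{\Gamma_k}. \tag{5}$$

For the averaged residual, (4) implies (5) whenever $kL_k\beta_k\ge1$ for all $k$. Some additional condition is unavoidable: by Appendix D, (5) is false in general for the averaged residual, even when $m=0$.

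Next we specialize to the step sizes

$$\alpha_k=\frac c{k+1},\quad \lambda_k=\frac1{M(k+1)\Gamma_k},\quad \beta_k=\alpha_k\lambda_k,\quad \delta_k=\frac{\beta_k}{1-M\beta_k}. \tag{6}$$

Corollary 2.4 of [1] is stated with $c=3/2$, but its proof computes with $c=1/2$. The choice of $\delta_k$ comes from that proof. Appendix C covers both values of $c$.

**Corollary 2.3.** Assume (a)–(d) and (6), and let $n\ge1$.

(i) If $c=1/2$, then for either residual

$$\Delta_n\le\frac{2MD_0}{\sqrt n}+\frac{2(\sigma^2+3d)\ln(n+1)}{M\sqrt n}.$$

(ii) If $c=3/2$, $\zeta_k=\bar\xi_k$ and $m=0$, which is the setting printed in [1], then

$$\Delta_n\le\frac{3MD_0}{(n+1)^{3/2}}+\frac{\sigma^2+2d}{M\sqrt n}.$$

Since $\lambda_1=1/(2M)$, both estimates improve term by term on the final bound in [1, Appendix C],

$$\frac{eD_0}{2\lambda_1\sqrt n}+\frac{7e^2\sigma^2(2.5e^2+\ln n+1)+64de^3\ln(n+1)}{14M\sqrt n}.$$

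Equation (15) of [1] misprints the $\lambda_1$ in this expression as $M$.

## III. Comparisons with related work

We know of no proof of (5) other than that in [1]. It first establishes that $h$ is convex, that its gradient is Lipschitz, and that it is uniformly close to $\|\cdot\|_1$. It then invokes the descent lemma for $g+h$, transfers two inequalities to $f$, and follows [6, Theorem 1(b)], including a lemma on recurrences. The shortest alternative we can assemble from the literature runs the argument of [6] on $g+h$ and returns to $f$ at the end. This still needs the three facts about $h$ and the descent lemma.

Our proof of Theorem 2.2 replaces these four ingredients by the single line (7). It uses only that $|p_i|\le1$ and $|v_i|-p_iv_i\le\delta$. In particular, it remains valid with $\operatorname{sign}(v)$ in place of $p(v,\delta)$, so (5) does not depend on smoothing at all.

The noise is also handled differently. In [1] a cross term between gradient and residual is discarded as having mean zero. That step needs $m=0$ and is not justified for averaged residuals. Here the cross term is absorbed into a square in (9), which handles both residuals and every $m$.

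The individual devices have precedents.

- Inequality (2) is of the inexact-oracle type introduced in [5]. Trading a Lipschitz term for a quadratic plus a constant appears in [4] and [5]. Dvurechensky and Gasnikov [7] treat stochastic oracles of this type by estimate sequences, for a different algorithm.
- Identity (8) and the weights $\Gamma_k$ are as in [6]. Comparing with one convex combination $w$ is familiar from Tseng [8] and Chambolle and Dossal [9]. We claim no new acceleration mechanism.
- Corollary 2.3(ii) is the only result here that uses properties of $h$. It relies on monotonicity in the smoothing parameter, an idea used in [3].

## Appendix

### A. Proof of Lemma 2.1

Since $g$ is quadratic,

$$g(\theta)-g(v)-\langle\nabla g(v),\theta-v\rangle=\tfrac12\mathbb E\langle x,\theta-v\rangle^2.$$

This is nonnegative at $\theta=w$ and at most $\frac M2\|u-v\|^2$ at $\theta=u$. Therefore

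$$g(u)-g(w)-\langle\nabla g(v),u-w\rangle\le\tfrac M2\|u-v\|^2.$$

Let $p=p(v,\delta)$. The function $\varphi_i(t)=|t|-p_it$ is nonnegative and $2$-Lipschitz. Its value at $v_i$ is $0$ if $|v_i|\ge\delta$, and is at most $|v_i|<\delta$ otherwise. Hence

$$\varphi_i(u_i)-\varphi_i(w_i)\le\delta+2|u_i-v_i|\le3\delta+\frac{(u_i-v_i)^2}{2\delta}. \tag{7}$$

Summing (7) over $i$ and adding the inequality for $g$ gives (2). ∎

### B. Proof of Theorem 2.2

All iterates are square integrable, because $\nabla g$ is affine and $p$ is bounded. Apply (2) with $\delta=\delta_k$ and

$$u=\theta_k^{ag},\qquad v=\theta_k^{md},\qquad w=(1-\alpha_k)\theta_{k-1}^{ag}+\alpha_k\theta^*.$$

Here $v-w=\alpha_k(\theta_{k-1}-\theta^*)$ and $u-v=-\beta_k(G_k+\zeta_k)$. Completing squares gives

$$\langle G_k,v-w\rangle=\frac{\alpha_k}{2\lambda_k}\big(\|\theta_{k-1}-\theta^*\|^2-\|\theta_k-\theta^*\|^2\big)+\frac{\alpha_k\lambda_k}2\|G_k\|^2, \tag{8}$$

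$$\langle G_k,u-v\rangle+\frac{L_k}2\|u-v\|^2=\underbrace{\frac{\beta_k}2\big(\|\zeta_k\|^2-(1-L_k\beta_k)\|G_k+\zeta_k\|^2\big)}_{R_k}-\frac{\beta_k}2\|G_k\|^2. \tag{9}$$

The last terms of (8) and (9) have a nonpositive sum, since $\alpha_k\lambda_k\le\beta_k$. Bound $f(w)$ by convexity and take expectations. With $\varepsilon_k=\mathbb ER_k+3d\delta_k$, we get

$$\Delta_k+\frac{\alpha_k}{2\lambda_k}D_k\le(1-\alpha_k)\Delta_{k-1}+\frac{\alpha_k}{2\lambda_k}D_{k-1}+\varepsilon_k. \tag{10}$$

Let $\Phi_k$ be the left side of (10) divided by $\Gamma_k$. Then $\Phi_1\le B+\varepsilon_1$, and the monotonicity in (3) gives $\Phi_k\le\Phi_{k-1}+\varepsilon_k/\Gamma_k$ for $k\ge2$. Thus

$$\Delta_n\le\Gamma_n\Phi_n\le\Gamma_nB+\Gamma_n\sum_{k=1}^n\frac{\varepsilon_k}{\Gamma_k}. \tag{11}$$

It remains to bound $\mathbb ER_k$, using $0\le1-L_k\beta_k\le1$.

- The current residual is independent of $G_k$, so $\mathbb E\|G_k+\xi_k\|^2\ge\mathbb E\|\xi_k-m\|^2=\mathbb E\|\xi_k\|^2-\|m\|^2$.
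- For the averaged residual, drop the subtracted square and use $\mathbb E\|\bar\xi_k\|^2\le\sigma^2/k+\|m\|^2$.

In both cases,

$$\mathbb ER_k\le\tfrac12\nu_k\sigma^2+\tfrac12\beta_k\|m\|^2. \tag{12}$$

By (1) and $\beta_k\le\delta_k$, we have $\varepsilon_k\le\nu_k\sigma^2/2+4d\delta_k$. Now (11) gives (4). ∎

### C. Proof of Corollary 2.3

We check below that $M\beta_k<1$, so that $\delta_k>0$. Then (6) gives $L_k\beta_k=1$ and $\alpha_k/(\lambda_k\Gamma_k)=cM$, and (3) holds.

Expanding $g$ at $\theta^*$ and using (1),

$$\Delta_0\le\tfrac12MD_0+2\sqrt{dD_0}\le MD_0+2d/M.$$

Consequently $B\le MD_0+(2-c)d/M$. To estimate $\Gamma_k$ we multiply the elementary inequalities

$$\frac{j-1}j\le\Big(1-\frac1{2j}\Big)^2\le\frac j{j+1}\qquad(j\ge1). \tag{13}$$

**(i)** Here $\Gamma_k=\prod_{j=3}^{k+1}(1-\frac1{2j})$, so $\frac2{k+1}\le\Gamma_k^2\le\frac3{k+2}$. It follows that

$$\frac{\beta_k}{\Gamma_k}\le\frac1{4M(k+1)},\qquad M\beta_k\le\frac18,\qquad \delta_k\le\frac87\beta_k,\qquad \nu_k\le\beta_k.$$

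By (4),

$$\Delta_n\le\sqrt{\frac3n}\left[MD_0+\frac{3d}{2M}+\Big(\frac{\sigma^2}8+\frac{8d}7\Big)\frac{\ln(n+1)}M\right].$$

The claim follows from $3/2\le2.2\ln(n+1)$ and $\sqrt3\,(2.2+8/7)<6$.

**(ii)** Here $(k+1)\Gamma_k=2\prod_{j=2}^k(1-\frac1{2j})$, whose square lies between $4/k$ and $8/(k+1)$ by (13). Hence

$$\Gamma_n\le\frac{\sqrt8}{(n+1)^{3/2}},\qquad \frac{\beta_k}{\Gamma_k}\le\frac{3k}{8M}.$$

Also $M\beta_1=3/8$, and $\beta_k/\beta_{k-1}=2k^2/(2k^2+k-1)\le1$ for $k\ge2$. So $\delta_k$ is positive, nonincreasing, and at most $8\beta_k/5$.

For these steps the term $4d\delta_k$ in (4) is too large to give convergence. We therefore apply Appendix B to $F_k=g+h(\cdot,\delta_k)$, with $F_0=F_1$.

The function $F_k$ is convex with $L_k$-Lipschitz gradient. Adding its gradient inequality and its descent inequality at $v$ gives (2) for $F_k$, without the term $3d\delta$. The map $\delta\mapsto\mathbb E\|\theta+\delta U\|_1$ is even and convex, hence nondecreasing for $\delta\ge0$. Together with $\mathbb E\|U\|_1=d/2$, this yields

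$$f\le F_k\le F_{k-1},\qquad F_k\le f+d\delta_k/2.$$

In particular,

$$F_k(w)\le(1-\alpha_k)F_{k-1}(\theta_{k-1}^{ag})+\alpha_k\big(f(\theta^*)+d\delta_k/2\big).$$

So (10) and (11) hold with $\Delta_k$ replaced by the larger quantity $\mathbb EF_k(\theta_k^{ag})-f(\theta^*)$, and with $\varepsilon_k=\mathbb ER_k+\alpha_kd\delta_k/2$. The constant $B$ increases by at most $(1-\alpha_1)d\delta_1/2=3d/(40M)$. By (12) with $m=0$,

$$\frac{\varepsilon_k}{\Gamma_k}\le\frac{3k}{8M}\Big(\frac{\sigma^2}{2k}+\frac{6d}{5(k+1)}\Big)\le\frac1M\Big(\frac{3\sigma^2}{16}+\frac{9d}{20}\Big).$$

Therefore

$$\Delta_n\le\frac{\sqrt8}{(n+1)^{3/2}}\left[MD_0+\frac{n+1}M\Big(\frac{3\sigma^2}{16}+\frac{23d}{40}\Big)\right],$$

which implies the claim. ∎

### D. Failure of (5) for the averaged residual

Let $d=M=1$ and $x\equiv1$, and let $y=\pm\sigma$ with equal probabilities, where $\sigma=10^4$. Then $\theta^*=0$, $\xi_k=y_k$, $m=0$, and $f(\theta)-f(0)=\theta^2/2+|\theta|$.

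Take $\theta_0=0$, $\delta=100$, $\alpha_1=1$, $\lambda_1=1/100$, and $\beta_k=1/100$ for all $k$. For $k\ge2$ take $\alpha_k=10^{-k}$ and $\lambda_k=\alpha_k/\Gamma_k$. Since $\Gamma_k\ge0.98$, conditions (3) hold.

The first step gives $\theta_1=0$ and $\theta_1^{ag}=-\xi_1/100$. Then $\theta_2^{md}=-0.0099\,\xi_1$ has absolute value $99<\delta$, so $G_2=1.01\,\theta_2^{md}$. With $\zeta_2=(\xi_1+\xi_2)/2$ we obtain

$$\theta_2^{ag}=-\frac{1.480001\,\xi_1+0.5\,\xi_2}{100},\qquad \Delta_2\ge\frac{10^4}2\,(1.48^2+0.5^2)=12202.$$

The right side of (5) at $n=2$ is only $1.99\,(5050+400)=10845.5$. ∎
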